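# Lower Bounds for Locally Exact 1/k-Integral Relaxations of the General Factor Problem with Long Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The general factor problem asks for a subgraph whose degrees lie in prescribed sets. For unit capacities and gaps of length at most 1, the relaxation of Carr and Parekh is compact and 1/2-integral. It is also *locally exact*: it enforces the convex hull of the constraint at each vertex. We show that with gaps of length 2 there are $m$-edge instances for which every locally exact relaxation has either an extreme point of denominator $2^{m^{\Omega(1)}}$ or extension complexity $2^{m^{\Omega(1)}}$. Allowing one unconstrained vertex, we determine exactly which families of degree constraints behave this way. For all other families the natural relaxation is 1/2-integral.

## 1 Introduction

In the *general factor problem* we are given a graph $G=(V,E)$ and a set $A_v$ of admissible degrees for each vertex, and we seek a subgraph in which every degree is admissible. A *gap* of $A_v$ is a maximal run of inadmissible values between two admissible ones. Gaps of length 2 make the problem NP-complete, whereas Cornuéjols [3] solved it in polynomial time when no gap is longer than 1. The weighted version of the latter case was later solved by Dudycz and Paluch [4], and recently in strongly polynomial time [17].

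For this case Carr and Parekh [2] gave a 1/2-integral linear relaxation. With unit capacities, which we assume throughout, it has a compact formulation. It is also *locally exact*, in that it satisfies every linear inequality implied by the constraint at a single vertex.

NP-hardness alone does not forbid such a relaxation for longer gaps, since vertex cover has one [12]. Nor is it enough to find large denominators in the natural linear program, since further inequalities and variables might remove the offending extreme points. We therefore consider all polytopes between the integral hull and the natural relaxation.

Our main result is that, apart from a short list of exceptions, none of these polytopes is both compact and of small denominator. Call a degree set $A$ at a vertex of degree $r$ *trivial* if $r\le 2$, or $A\subseteq\{0,r\}$, or $A=\{0,\dots,r\}$. Fix a family of degree constraints in which some member has a gap of length at least 2 and some member is nontrivial. As in [2], one vertex $t$ is left unconstrained. For an absolute constant $\delta>0$ we prove the following.

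- There are arbitrarily large $m$-edge instances in which, for every locally exact relaxation, the largest denominator of an extreme point times the extension complexity is at least $2^{m^\delta}$ (Theorem 12).
- Locally exact relaxations with denominators at most $m^\delta$ are NP-hard to optimize over. On some instances they need semidefinite formulations of size $2^{m^\delta}$ (Theorem 14).

For every other family of degree constraints, the natural relaxation is compact and 1/2-integral. For example, forbidding degree 1 at every vertex other than $t$ is covered by [2], while forbidding degrees 1 and 2 falls under our lower bounds. The classification by denominators extends to arbitrary Boolean constraints at the vertices. Local exactness cannot be dropped from the lower bounds: the inequalities of [2], applied unchanged to arbitrary gaps, are 1/4-integral (Proposition 5).

The closest earlier work concerns the two ends of our range of polytopes. Fiorini et al. [5] proved exponential extension complexity for integral hulls such as the cut polytope. Průša and Werner [14] showed that certain natural relaxations encode all linear programs, and hence have large denominators. Theorem 11 covers every polytope between the cut and metric polytopes, and we know of no earlier bound of this kind.

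Several of our tools are borrowed. Section 4 uses modular Tseitin systems [1] and the lifting method of Kothari, Meka and Raghavendra [10], together with a density-restoring partition [7]. Section 5 uses Reed–Solomon constraints on power sums, as in the lattice hardness proof of Hair and Sahai [9]. To our knowledge that use of power sums originates in OpenAI's 2026 hardness proof for the closest vector problem.

### 1.1 Preliminaries

A *constraint* is a nonempty set $R\subseteq\{0,1\}^r$. The *degree constraint* $(r,A)$ consists of the vectors whose weight lies in $A$. For a family $\Gamma$ of constraints, a *$\Gamma$-instance* is a loopless multigraph with a special vertex $t$, in which each $v\ne t$ carries a constraint $R_v\in\Gamma$ on its incident edges. We write $x^v$ for the restriction of $x\in\mathbb R^E$ to those edges, and $m:=|E|$. The natural relaxation is

$$\mathcal L:=\{x\in[0,1]^E \mid x^v\in\operatorname{conv}R_v \text{ for all } v\ne t\}.$$

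Its integral points are the *factors*. For degree constraints $\mathcal L$ has a compact formulation by disjunctive programming, since $\operatorname{conv}R_v$ is the convex hull of at most $r+1$ hypersimplices.

Given a polytope $P\subseteq[0,1]^n$, a rational polytope $Q$ is *intermediate* for $P$ if $P\cap\mathbb Z^n\subseteq Q\subseteq P$. A *locally exact relaxation* is an intermediate polytope for $\mathcal L$.

The *denominator* of a point $x$ is the least positive integer $N$ with $Nx$ integral. We let $\operatorname{den}(Q)$ be the largest denominator of an extreme point of $Q$, so a $1/k$-integral polytope has $\operatorname{den}(Q)\le k$. The *extension complexity* $\operatorname{xc}(Q)$ is the least number of inequalities in a linear extended formulation of $Q$.

Let $\chi_S(z):=(-1)^{\sum_{i\in S}z_i}$. Expectations are uniform unless indicated otherwise. We use two standard results.

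- **Factorization** [16]. If affine functions $\varphi_a$ are nonnegative on $Q$ and the points $y_b$ lie in $Q$, then the matrix $(\varphi_a(y_b))$ is a sum of at most $\operatorname{xc}(Q)+1$ nonnegative rank-one matrices.
- **Hypercontractivity** [13]. If $H=\sum_S \hat H(S)\chi_S$ and $q\ge2$, then $\|H\|_q^2\le\sum_S(q-1)^{|S|}\hat H(S)^2$.

## 2 Relaxations with small denominators

An edge of $\operatorname{conv}R$ is *long* if its ends differ in at least three coordinates. An *acute triangle* of $\operatorname{conv}R$ is a triangular face each of whose vertices differs from both of the others in some coordinate. For 0/1 points this says exactly that all three angles are acute. We call $\Gamma$ *hard* if some member has a long edge and some member has an acute triangle.

**Lemma 1.** *A degree constraint has a long edge if and only if it has a gap of length at least 2. It has an acute triangle if and only if it is nontrivial.*

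*Proof.* A gap of length $g\ge2$ gives, after fixing all but $g+1$ coordinates suitably, a face consisting of two complementary vectors. This is a long edge.

Conversely, let $xy$ be a long edge. If $x$ and $y$ are incomparable, choose $i,j$ with $x_i>y_i$ and $x_j<y_j$. Swapping these coordinates in both vectors gives another feasible pair with the same midpoint, which is impossible. So we may assume $x\le y$. If a weight strictly between theirs were admissible, the average of the vectors of that weight between $x$ and $y$ would lie on $xy$, which is again impossible. Hence there is a gap of length at least 2.

Trivial constraints clearly have no acute triangle. A nontrivial $(r,A)$ has some $j\in A$ with $0<j<r$ such that $j-1$ or $j+1$ is inadmissible. Fixing $r-3$ coordinates therefore leaves a nontrivial constraint with $r=3$, and by complementing we may assume $1\in A$. If $0\notin A$, take the face of minimum weight. If $3\notin A$, take the face of maximum weight. Otherwise $A=\{0,1,3\}$, and we take the face $x_1+x_2-x_3=1$. Each of these faces is an equilateral triangle. □

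We next show that $\mathcal L$ is 1/2-integral unless $\Gamma$ is hard. The two mechanisms are the familiar ones behind fractional matchings and fractional vertex covers, and the following lemma is folklore.

**Lemma 2.** *If a nonsingular $\{0,\pm1\}$ matrix $M$ has at most two nonzeros in each row, or at most two in each column, then $2M^{-1}$ is integral.*

*Proof.* In the row case, if $Mx$ is integral then $(\sin 2\pi x_i)_i$ lies in the kernel of $M$, so $2x$ is integral. The column case follows by transposition. □

**Lemma 3.** *If $\operatorname{conv}R$ has no acute triangle, then the affine hull of each nonempty face is defined by equations of the forms $x_i=0$, $x_i=1$, $x_i=x_j$ and $x_i+x_j=1$.*

*Proof.* Let $s_0:=1$ and $s_i:=2x_i-1$. Call two of these functions *equivalent* on a face $F$ if they are equal throughout $F$ or opposite throughout $F$. The functions span the affine functions on $F$, so there are at least $\dim F+1$ classes. If there are exactly that many, then pairwise inequivalent functions are linearly independent on $F$, and the equations $s_i=\pm s_j$ valid on $F$ define its affine hull.

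Suppose $F$ is a minimal face with more classes, and let $k:=\dim F$. A point has one class and an edge has two. A 0/1 polygon projects injectively onto two coordinates, so it is a parallelogram or a triangle. It has three classes unless it is an acute triangle. Thus $k\ge3$.

A facet $F'$ of $F$ has exactly $k$ classes, so at least two different pairs of classes of $F$ merge on $F'$. For such a pair, some $s_i\pm s_j$ vanishes on $F'$ but not on $F$. It therefore has the same nonzero sign at all vertices of $F$ outside $F'$. After changing signs, the pair is represented by functions $g,g'$ with $g+g'=0$ on $F'$ and $g=g'=1$ at the other vertices. Represent the second pair by $h,h'$ in the same way. Then $g+g'=h+h'$ on $F$.

If $g=h$ throughout $F'$, or $g=-h$ throughout $F'$, the two pairs coincide. Since the graph of $F'$ is connected, it has an edge $ab$ with $g(a)=h(a)$ and $g(b)=-h(b)$. As $k\ge3$, this edge lies in another facet $F''$ of $F$, and $F''$ has a vertex $c\notin F'$. The functions $g,g',h,h'$ all equal 1 at $c$ and have four different sign patterns on $(a,b)$. So they are pairwise inequivalent but linearly dependent on $F''$, contrary to minimality. □

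**Theorem 4.** *If $\Gamma$ is not hard, then $\mathcal L$ is 1/2-integral for every $\Gamma$-instance.*

*Proof.* Let $\hat x$ be an extreme point, and let $F_v$ be the minimal face of $\operatorname{conv}R_v$ containing $\hat x^v$. Then $\hat x$ is the unique solution of the conditions $x^v\in\operatorname{aff}F_v$ for $v\ne t$. If there are no acute triangles, Lemmas 2 and 3 finish the proof.

If there are no long edges, the direction space of $F_v$ is spanned by vectors $e_i$ and $e_i\pm e_j$. Its orthogonal complement then has a basis of $\{0,\pm1\}$ vectors with disjoint supports. The corresponding equations have integral right-hand sides, as $F_v$ contains an integral point. Each variable occurs at most once for each end of its edge, so Lemma 2 applies. □

For degree constraints, the Carr–Parekh polytope $\mathcal{GF}$ consists of the $x\in[0,1]^E$ such that, for all $v\neq t$,

$$\min A_v\le \|x^v\|_1\le\max A_v, \tag{1}$$

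$$\|x^v-c\|_1\ge1\quad\text{for every 0/1 vector } c \text{ of inadmissible weight}. \tag{2}$$

Grötschel [8] showed that the hull of a degree constraint is described by the 0/1 bounds, (1), and one inequality for each $c$ whose weight lies in a gap. For a gap of length 1 that inequality is (2). Thus $\mathcal{GF}=\mathcal L$ in the unit-capacity setting of [2].

For longer gaps $\mathcal{GF}$ can be larger than $\mathcal L$, but its integral points are still the factors. The compact formulation in [2, Section 4] also still applies, since it treats each inadmissible degree separately.

**Proposition 5.** *For arbitrary degree sets and unit capacities, $\mathcal{GF}$ is 1/4-integral, and denominator 4 occurs.*

*Proof.* Let $\hat x$ be an extreme point and substitute its integral coordinates. Consider a vertex $v\ne t$ whose set $D$ of fractional edges is nonempty. Call $c$ *tight* if (2) holds with equality. A tight $c$ agrees with $\hat x^v$ outside $D$, and two tight vectors differ in at most two coordinates.

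Suppose a bound in (1) is tight together with $c$. Then $\sum_e(\hat x_e-c_e)$ is a nonzero integer, while $\sum_e|\hat x_e-c_e|=1$. All terms on $D$ thus have the same sign, and the two equations coincide. So $v$ contributes at most one equation unless there are two tight vectors.

If two tight vectors differ in two coordinates $e,f$, then $D=\{e,f\}$. The tight constraints at $v$ then amount to $x_e+x_f=1$, or $x_e=x_f$, or $x_e=x_f=\frac12$. Otherwise there are only two tight vectors $c,c'$, differing in one coordinate $e$. Their equations amount to $x_e=\frac12$ and $\sum_{f\in D\setminus\{e\}}|x_f-c_f|=\frac12$.

In all cases $v$ contributes $\{0,\pm1\}$ equations with disjoint supports and 1/2-integral right-hand sides. By Lemma 2, $4\hat x$ is integral.

For the example, let $A_v=\{0,3\}$ and $A_w=\{1\}$. Join $v$ to $w$ by edges 1 and 3, and to $t$ by edge 2. The point $(\frac34,\frac12,\frac14)$ is feasible. It is determined by $x_1+x_3=1$ and the tight vectors $(1,0,0)$ and $(1,1,0)$. □

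## 3 Developing hard instances

Let $P$ and $P'$ be rational polytopes in unit cubes. We say that $P'$ *simulates* $P$ if there are a face $F$ of $P'$ and a coordinate projection $\pi$ such that $\pi(F)\subseteq P$ and every integral point of $P$ is the image of an integral point of $F$. Simulation is transitive.

**Lemma 6.** *In this situation, if $Q'$ is intermediate for $P'$, then $Q:=\pi(Q'\cap F)$ is intermediate for $P$. Moreover $\operatorname{den}(Q)\le\operatorname{den}(Q')$, and a linear or semidefinite extended formulation of $Q'$ gives one of the same size for $Q$.*

*Proof.* The inclusions are immediate. Since $Q'\cap F$ is a face of $Q'$, each extreme point of $Q$ is the image of an extreme point of $Q'$. Passing to the face only adds an equation to a formulation. □

An *elementary system* has variables in $[0,1]$ and equations of the forms $z_i=0$ and $z_i+z_j+z_k=1$, with $i,j,k$ distinct. We identify it with its polytope of solutions.

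**Lemma 7.** *Given integer inequalities defining $P\subseteq[0,1]^n$, we can construct in polynomial time an elementary system that simulates $P$, with $F$ equal to its whole solution polytope.*

*Proof.* Elementary systems provide variables fixed at 0 and at 1. They express $a=b+c$ by $a+\bar a+o=1$, $o=0$ and $b+c+\bar a=1$, where $\bar a$ and $o$ are new.

A *half adder* on $a,b$ has new variables $a',b',c,s$ and equations $a=a'+c$, $b=b'+c$ and $s=a'+b'$. Every real solution satisfies $a+b=s+2c$, and every 0/1 choice of $a,b$ extends to a 0/1 solution.

Turn each inequality into an equation using a slack written in binary. Move terms and expand coefficients in binary, so that each side is a sum of terms $2^jz$. For each side start a binary counter at zero, with enough bits to hold the largest possible sum. Add each term $2^jz$ by a chain of half adders starting at position $j$, and fix the carry out of the top position at 0. Finally equate the bits of the two counters.

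In every real solution each counter equals the sum on its side, so the original inequality holds. Every integral point of $P$ extends to a 0/1 solution by ordinary addition. □

**Lemma 8.** *Let $\Gamma$ be hard. Every elementary system is simulated by the polytope $\mathcal L$ of a $\Gamma$-instance of linear size. The instance can be constructed in polynomial time, together with an affine function that is nonnegative on $\mathcal L$ and vanishes there exactly on $F$.*

*Proof.* We prescribe a face of $\operatorname{conv}R_v$ at each vertex. Edges whose other end is not specified go to $t$.

An acute triangle with barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$ has three coordinates $\xi_i\in\{\lambda_i,1-\lambda_i\}$. Two of them, say $\xi_1$ and $\xi_2$, have the same form. Prescribing the side $\lambda_3=0$ gives an *inverter*, with $\xi_1+\xi_2=1$.

Prescribing the whole triangle and attaching inverters where needed gives a *sum gadget*, whose three free edges carry $\lambda_1,\lambda_2,\lambda_3$. A long edge parametrized by $\lambda\in[0,1]$ has three coordinates equal to $\lambda$ or $1-\lambda$. With inverters it gives a *copy gadget*, whose three free edges all carry $\lambda$.

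Take one sum gadget for each three-term equation. For a variable occurring in $k$ such equations, take a path of $k+1$ copy gadgets and join it to the corresponding sum gadgets. Read the variable on one of the remaining free edges, which go to $t$. If the system fixes the variable at 0, prescribe value 0 on that edge.

These prescriptions define a face $F$ of $\mathcal L$, and the sum of the slacks of their defining inequalities is the required function. Every point of $F$ yields a solution of the system. A 0/1 solution places every vertex at an extreme point of its prescribed face, and so yields a factor in $F$. □

## 4 Compact formulations

We first construct a system that looks solvable in integers on every small set of variables, although all its solutions have large denominators.

**Lemma 9.** *For each $d\ge2$ there is an elementary system $\Phi$ of size polynomial in $d$ with the following properties.*

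1. *Every rational solution has denominator at least $2^d$.*
2. *For the sets $S$ of at most $2d$ variables there are distributions $\mu_S$ on $\{0,1\}^S$, consistent under taking marginals, such that $\mu_S$ satisfies with probability 1 every equation whose variables lie in $S$.*

*Proof.* Let $M:=2^d$ and $h:=4d+1$, and orient the complete graph on $[h]$ arbitrarily. Give each arc a flow written with $d$ bits. Give each node $v$ a number $q_v$, written as $-h$ plus a binary expansion long enough to reach $h$. Let $\operatorname{div}(v)$ be outflow minus inflow, let $c_1:=1$, and let $c_v:=0$ for $v\neq1$. Consider the equations

$$\operatorname{div}(v)=c_v+Mq_v. \tag{3}$$

Apply Lemma 7 to each equation separately to obtain a system $\Phi_v$, and let $\Phi$ be their union. Each flow bit belongs to two of the $\Phi_v$, and every other variable is private to one. Summing (3) gives $\sum_vq_v=-1/M$, which proves the first property.

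Extend each integral flow to a 0/1 assignment as follows. If $\operatorname{div}(v)\equiv c_v\pmod M$, choose the private variables of $\Phi_v$ so as to satisfy $\Phi_v$. Otherwise set them to 0. Let the choice depend only on the flows at $v$.

Let $\mathcal D_w$ be the distribution obtained from a uniformly random flow satisfying the congruences at all $v\ne w$. Such flows exist, as we may adjust the arcs at $w$, and they all have $\operatorname{div}(w)\equiv c_w-1$. For $w'\ne w$, change the flow between $w$ and $w'$ by one unit modulo $M$ so as to raise $\operatorname{div}(w)$. This bijection carries $\mathcal D_w$ to $\mathcal D_{w'}$ and alters only variables of $\Phi_w$ and $\Phi_{w'}$.

A set $S$ of at most $2d$ variables meets at most $4d$ of the systems, so it misses some $\Phi_w$. Let $\mu_S$ be the marginal of $\mathcal D_w$ on $S$. By the bijection this does not depend on the choice of $w$, which gives consistency. An equation inside $S$ belongs to some $\Phi_v$ with $v\ne w$, and so it holds. □

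Let $\Phi$ have $n$ variables and $\rho$ equations, and define $\psi:=\sum_{|S|\le2d}(\mathbb E_{\mu_S}\chi_S)\,\chi_S$ on $\{0,1\}^n$. By consistency,

$$\mathbb E[\psi u]=\mathbb E_{\mu_S}[u]\quad\text{if } u \text{ depends only on } S \text{ and } |S|\le2d. \tag{4}$$

By Parseval's identity, $\mathbb E|\psi|\le\|\psi\|_2\le(n+1)^d$.

Let $\sigma:=64nd$ and $\ell:=\sigma^2$, and make $\ell$ copies of each variable. A vector $a\in[\ell]^n$ selects one copy of each, and $b\in\{0,1\}^{[n]\times[\ell]}$ assigns values to all copies. Write $b_a:=(b_{i,a_i})_{i\in[n]}$.

The lifting theorem of [10] is stated for shifts of at least $1/n$. We need an exponentially small shift, so we prove the required estimate directly.

**Lemma 10.** *For all functions $f$ and $g$ with values in $[0,1]$,*

$$\mathbb E_{a,b}\big[f(a)\,g(b)\,\psi(b_a)\big]\ge-3\cdot2^{-d}.$$

*Proof.* By linearity we may assume that $f$ is the indicator of a set $A$. While $A$ has density at least $\sigma^{-d}$ in $[\ell]^n$, choose an inclusionwise maximal $I\subseteq[n]$, possibly empty, for which some $\alpha$ has $\Pr_{a\in A}[a_I=\alpha]\ge\sigma^{-|I|}$. Remove the piece $C:=\{a\in A\mid a_I=\alpha\}$ from $A$.

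The density of $C$ is at least $\sigma^{-d-|I|}$ and at most $\sigma^{-2|I|}$, so $|I|\le d$. By maximality,

$$\Pr_{a\in C}[a_S=\beta]\le\sigma^{-|S|}\quad\text{for all } S\subseteq[n]\setminus I \text{ and all } \beta. \tag{5}$$

For fixed $a$ the vector $b_a$ is uniform. Hence the set left at the end contributes at least $-\sigma^{-d}(n+1)^d\ge-2^{-d}$. It remains to show that the expectation conditional on $a\in C$ is at least $-2\cdot2^{-d}$ for each piece $C$.

Condition also on the values $\gamma$ of the bits $b_{i,\alpha_i}$ for $i\in I$, and write $\psi(\gamma,\cdot)=\sum_{S\subseteq[n]\setminus I}c_S\chi_S$. Each $c_S$ is a signed sum of $2^{|I|}$ coefficients of $\psi$, so $|c_S|\le2^d$. Also

$$c_S=2^{|I|}\,\mathbb E\big[\psi\cdot\mathbf 1_{z_I=\gamma}\cdot\chi_S\big].$$

By (4) we get $c_\emptyset\ge0$, and $|c_S|\le c_\emptyset$ whenever $|S|\le d$.

Now $\mathbb E_{a\in C}\,\psi(b_a)=c_\emptyset+H(b)$, where

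$$H(b):=\sum_{S\ne\emptyset}\ \sum_{\beta\in[\ell]^S}c_S\Pr_{a\in C}[a_S=\beta]\prod_{i\in S}(-1)^{b_{i,\beta_i}}.$$

Distinct pairs $(S,\beta)$ give distinct characters of the unconditioned bits. By (5), $\sum_\beta\Pr_{a\in C}[a_S=\beta]^2\le\sigma^{-|S|}$. Hypercontractivity with $q=d$ therefore gives

$$\|H\|_d^2\le\sum_{S\ne\emptyset}c_S^2\,(64n)^{-|S|}\le c_\emptyset^2\sum_{s\ge1}64^{-s}+4^d\sum_{s>d}64^{-s}=\frac{c_\emptyset^2+16^{-d}}{63}.$$

Thus $\|H\|_d\le\theta/7$, where $\theta:=c_\emptyset+4^{-d}\le2^d+1$. Considering $|H|\le\theta$ and $|H|>\theta$ separately, we have pointwise

$$c_\emptyset+H\ge-4^{-d}-|H|^d/\theta^{d-1}.$$

The right side is negative, so it also bounds $g\cdot(c_\emptyset+H)$ from below. Its expectation is at least $-4^{-d}-\theta\,7^{-d}\ge-2\cdot2^{-d}$. □

The *metric polytope* $\mathrm{MET}_\nu$ has a variable $y_{ij}\in[0,1]$ for each pair of $\nu$ points. It is defined by the triangle inequalities $y_{ij}\le y_{ik}+y_{jk}$ and $y_{ij}+y_{ik}+y_{jk}\le2$. Its integral hull is the cut polytope $\mathrm{CUT}_\nu$.

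**Theorem 11.** *There is a constant $\delta_0>0$ such that, for all large $\nu$, every rational polytope $Q$ with $\mathrm{CUT}_\nu\subseteq Q\subseteq\mathrm{MET}_\nu$ satisfies $\operatorname{den}(Q)\cdot\operatorname{xc}(Q)\ge2^{\nu^{\delta_0}}$.*

*Proof.* First let $\nu=n\ell+1$, with point set $\{0\}\cup([n]\times[\ell])$, and let $K:=\operatorname{den}(Q)$. We claim that

$$K\,(\operatorname{xc}(Q)+1)\ge\frac{2^d}{24\rho}. \tag{6}$$

We may assume $K<2^d$.

For a selection $a$, abbreviate $z_i:=y_{0,(i,a_i)}$ and $y_{ij}:=y_{(i,a_i),(j,a_j)}$. Define $\varphi_a(y)$ as a sum over the equations of $\Phi$. The equation $z_i=0$ contributes $z_i$. The equation $z_i+z_j+z_k=1$ contributes the four triangle slacks

$$(2-y_{ij}-y_{ik}-y_{jk})+(z_i+z_j-y_{ij})+(z_i+z_k-y_{ik})+(z_j+z_k-y_{jk}).$$

Then $\varphi_a$ has integer coefficients and is nonnegative on $\mathrm{MET}_\nu$. If it vanishes at a point of $\mathrm{MET}_\nu$, then every slack vanishes and $z$ solves $\Phi$. By Lemma 9 this cannot happen at an extreme point of $Q$. A positive value at such a point is at least $1/K$, so $\varphi_a\ge1/K$ on $Q$.

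Let $y_b$ be the cut that separates the copies with $b_{i,j}=1$ from all other points. Then $\varphi_a(y_b)=\varphi(b_a)$ for a fixed function $\varphi$ with one term per equation. Each term lies in $[0,8]$, depends only on the variables of its equation, and vanishes when that equation holds. By (4), $\mathbb E[\psi\varphi]=0$ and $\mathbb E\psi=1$.

By factorization, $\varphi(b_a)-1/K$ is a sum of at most $\operatorname{xc}(Q)+1$ nonnegative rank-one matrices. Each has entries at most $8\rho$, and so can be written $8\rho\,f(a)g(b)$ with $f$ and $g$ taking values in $[0,1]$. Lemma 10 now gives

$$-\frac1K=\mathbb E_{a,b}\Big[\psi(b_a)\Big(\varphi(b_a)-\frac1K\Big)\Big]\ge-24\rho\,(\operatorname{xc}(Q)+1)\,2^{-d},$$

which is (6).

There is a constant $C$ with $\rho\le d^C$ and $n\ell+1\le d^C$ for all large $d$. For general $\nu$ take $d:=\lfloor\nu^{1/C}\rfloor$, project onto $n\ell+1$ of the points, and apply Lemma 6 and (6). Any $\delta_0<1/C$ works. □

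The main result follows.

**Theorem 12.** *There is an absolute constant $\delta>0$ such that every hard family $\Gamma$ has instances with arbitrarily many edges $m$ in which every locally exact relaxation $Q$ satisfies*

$$\operatorname{den}(Q)\cdot\operatorname{xc}(Q)\ge2^{m^\delta}.$$

*In particular this holds for every family of degree constraints that contains a constraint with a gap of length at least 2 and a nontrivial constraint.*

*Proof.* By Lemmas 7 and 8, $\mathrm{MET}_\nu$ is simulated by a $\Gamma$-instance with $m\le\nu^{C'}$ for large $\nu$. Here $C'$ is absolute, since $\Gamma$ affects the size only by a constant factor. Apply Lemma 6 and Theorem 11. The last sentence follows from Lemma 1. □

Examples are the pair $(3,\{1\})$, $(3,\{0,3\})$ and the single constraint $(4,\{0,3,4\})$. For finite $\Gamma$ the theorem is optimal up to the value of $\delta$: we have $\operatorname{xc}(\mathcal L)=O(m)$, and Hadamard's inequality gives $\operatorname{den}(\mathcal L)\le2^{O(m)}$.

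## 5 Polynomial-time solvability

A relaxation with no compact formulation might still have an efficient separation algorithm. To address this possibility we build systems in which every point of small denominator projects into the integral hull.

**Lemma 13.** *Let $\Psi$ be an elementary system on $x_1,\dots,x_n$, and let $K\ge1$ be an integer. In time polynomial in $K$ and the size of $\Psi$, we can construct integer inequalities defining a polytope $P_K$ in a unit cube, with $x$ among its variables, such that:*

1. *every 0/1 solution of $\Psi$ extends to an integral point of $P_K$;*
2. *at every point of $P_K$ with denominator at most $K$, the vector $x$ is a convex combination of 0/1 solutions of $\Psi$.*

*Proof.* Choose a prime $p$ with $n^2K^2<p\le2n^2K^2$. For $\tau,y\in\mathbb F_p$, $i\in[n]$ and $\beta\in\{0,1\}$, introduce variables $w(\tau,y)$ and $w_i^\beta(\tau,y)$ subject to

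$$\sum_yw(\tau,y)=1,\qquad\sum_yw_i^1(\tau,y)=x_i,\qquad w_i^0+w_i^1=w, \tag{7}$$

$$w_i^\beta(i,y)=0\quad\text{for } y\ne\beta. \tag{8}$$

At each $(\tau,y)$ impose a homogeneous copy of $\Psi$. That is, $x_i=0$ becomes $w_i^1=0$, and $x_i+x_j+x_k=1$ becomes $w_i^1+w_j^1+w_k^1=w$. Finally, write $\langle\cdot\rangle$ for the representative in $\{0,\dots,p-1\}$, and for $1\le j\le K$ impose

$$\sum_y\langle y^j\rangle\,w_i^\beta(\tau,y)=\sum_{l=0}^{jn}\langle\tau^l\rangle\,c_{i\beta jl}+p\,q_{i\beta j\tau}. \tag{9}$$

Each $c$ and $q$ is an integer constant plus a binary expansion in new $[0,1]$ variables, chosen to cover the integers of absolute value at most $(Kn+1)p$.

Given a 0/1 solution $x$, let $f\in\mathbb F_p[T]$ have degree less than $n$ and satisfy $f(i)=x_i$ for all $i$. Let $w(\tau,y)$ indicate that $y=f(\tau)$. Let $w_i^\beta:=w$ if $x_i=\beta$, and $w_i^\beta:=0$ otherwise. Modulo $p$, the left side of (9) is either identically 0 or $f(\tau)^j$, so suitable integers $c$ and $q$ exist. This proves the first property.

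Now take a point of $P_K$ with denominator $N\le K$. Let $S_i^\beta(\tau)$ be the multiset containing $y$ with multiplicity $Nw_i^\beta(\tau,y)$. Fix $i$. By (7), the sizes $k_0=N(1-x_i)$ and $k_1=Nx_i$ of the two multisets do not depend on $\tau$. Multiplying (9) by $N$ shows that the $j$th power sum of $S_i^\beta(\tau)$ is given by a polynomial in $\tau$ over $\mathbb F_p$ of degree at most $jn$. Consider

$$\Delta_i(\tau):=\prod_{y\in S_i^0(\tau)}\ \prod_{y'\in S_i^1(\tau)}(y-y').$$

This product is symmetric in each multiset and homogeneous of degree $k_0k_1$. Since $p>K$, Newton's identities express it as a polynomial in the first $k_0$ and $k_1$ power sums, of weighted degree $k_0k_1$ when the $j$th power sum has weight $j$. Hence $\Delta_i$ agrees with a polynomial in $\tau$ of degree at most $nK^2$. By (8), $\Delta_i(i)=\pm1$, so $\Delta_i$ has at most $nK^2$ zeros.

As $p>n^2K^2$, some $\tau$ has $\Delta_i(\tau)\ne0$ for all $i$. For this $\tau$, the values $w_i^0(\tau,y)$ and $w_i^1(\tau,y)$ are never both positive. So for each $y$ with $w(\tau,y)>0$, the vector

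$$x^{(y)}:=\big(w_i^1(\tau,y)/w(\tau,y)\big)_{i\in[n]}$$

has 0/1 entries. It solves $\Psi$ by the homogeneous equations, and (7) gives the convex combination $x=\sum_yw(\tau,y)\,x^{(y)}$. □

**Theorem 14.** *There is an absolute constant $\delta>0$ such that the following hold for every hard family $\Gamma$.*

1. *Assign to each sufficiently large $\Gamma$-instance, in any manner, a locally exact relaxation $Q$ with $\operatorname{den}(Q)\le m^\delta$. Then linear optimization over the assigned polytopes is NP-hard.*
2. *There are arbitrarily large $\Gamma$-instances in which every locally exact relaxation $Q$ with $\operatorname{den}(Q)\le m^\delta$ needs semidefinite extended formulations of size at least $2^{m^\delta}$.*

*Proof.* Given an elementary system $\Psi$ of size $s$, take $K:=s$ and simulate $P_K$ by a $\Gamma$-instance using Lemmas 7 and 8. For large $s$ we have $m\le s^C$ with $C$ absolute. If $\delta\le1/C$, then $\operatorname{den}(Q)\le K$. By Lemmas 6 and 13, the face $Q\cap F$ projects exactly onto the convex hull of the 0/1 solutions of $\Psi$.

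Deciding whether an elementary system has a 0/1 solution includes positive one-in-three satisfiability, which is NP-complete [15, 6]. A solution exists exactly when $Q$ is nonempty and the affine function of Lemma 8 has minimum 0 on $Q$. This proves the first part.

For the second, let $\Psi$ simulate $\mathrm{MET}_\nu$ as in Lemma 7, so that $Q\cap F$ projects onto $\mathrm{CUT}_\nu$. Lee, Raghavendra and Steurer [11] proved that semidefinite extended formulations of $\mathrm{CUT}_\nu$ need matrices of order $2^{\Omega(\nu^{2/13})}$. Since $m$ is polynomial in $\nu$, the claim follows after decreasing $\delta$. □

## 6 Conclusion

The unit-capacity Carr–Parekh relaxation is locally exact, compact, and of bounded denominator. For arbitrary degree sets any two of these properties can be kept, as shown by $\mathcal L$, by the integral hull, and by $\mathcal{GF}$. Over all instances of a family of degree constraints, all three can be kept exactly when no gap is longer than 1 or every constraint is trivial. In those cases denominator 2 suffices.

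We have not tried to optimize $\delta$, and the best exponent in Theorem 12 remains open. Theorem 14 reaches only polynomial denominators, and we do not know whether either of its parts extends to the exponential range of Theorem 12.
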